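# ONE-MACHINE WEIGHTED TARDINESS: STRONG NP-HARDNESS WITH TWO WEIGHTS AND A WIDER PSEUDOPOLYNOMIAL CLASS

Claude

*Autonomous unpublished manuscript*

We consider the sequencing of $n$ jobs on one machine to minimize total weighted tardiness, and ask which weights permit a pseudopolynomial algorithm. Equal weights are known to do so. We show that the problem is strongly NP-hard when the weights are restricted to any two distinct positive integers, for example 1 and 2. In the other direction, let $\rho$ be the largest ratio of a weight $w_j$ to its processing time $p_j$. Say that jobs $i$ and $j$ conflict if $w_i<w_j$ and $0<\rho p_i-w_i<\rho p_j-w_j$. We solve every instance without a conflict in $O(n^5T^2)$ arithmetic operations, where $T$ is the total processing time. This class properly contains the agreeable weights of Lawler and the proportional weights of Arkin and Roundy. Finally, suppose that weight is a fixed function of job length which is continuous, piecewise continuously differentiable and efficiently evaluable. We prove that either no instance has a conflict or the problem is NP-hard with polynomially bounded time data, and we describe the functions of the first kind explicitly.

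## 1. Introduction

In the one-machine weighted tardiness problem, each of $n$ jobs has a positive integer processing time $p_j$, an integer due date $d_j$ and a positive weight $w_j$. The jobs are processed one after another from time 0. If job $j$ is completed at time $C_j$, the cost of the sequence is $\sum_j w_j(C_j-d_j)^+$, where $z^+=\max(z,0)$. We seek a sequence of minimum cost, and we write $T=\sum_j p_j$.

Fisher [7] combined the precedence rules of Emmons [6] with a Lagrangian bound that is evaluated in $O(nT)$ steps. On unweighted problems his enumeration trees were very small, and he observed that the method carries over to weighted problems. This raises the question of when an amount of work polynomial in $n$ and $T$ is enough to obtain the optimum itself.

Lawler [12] gave an $O(n^4T)$ algorithm for *agreeable* weights, meaning that $p_i<p_j$ implies $w_i\ge w_j$. For equal weights he also gave a fully polynomial approximation scheme [13], and Du and Leung [4] proved ordinary NP-hardness. Arkin and Roundy [1] gave a pseudopolynomial algorithm for weights proportional to processing times, a case also studied in [16]. With arbitrary weights the problem is pseudopolynomial for a fixed number of due dates [11] and strongly NP-hard in general [12, 14]. The latter reductions encode numbers in the weights, and so use unboundedly many different weights. Chen and Yuan [3] obtained strong NP-hardness with equal weights by giving jobs hard deadlines in addition to their due dates. For the weighted *number* of tardy jobs, the effect of the number of different weights is treated in [10]. To our knowledge, the tardiness problem with a fixed number of different weights has remained unclassified.

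We prove three results.

The first is that two priority classes already make the problem intractable. For any fixed positive integers $w<v$, the problem with all weights in $\{w,v\}$ is strongly NP-hard (Theorem 5.1). Unless P = NP, it therefore has no pseudopolynomial algorithm and no fully polynomial approximation scheme. In particular, a branch and bound method like that of [7], with work per node polynomial in $n$ and $T$, cannot then have trees of polynomial size on all such problems.

The second is an algorithm. Put
$$\rho=\max_j w_j/p_j,\qquad g_j=\rho p_j-w_j\ge 0 .$$
The number $g_j$ is a reduced weight. If period $t$ is priced at $u_t=-\rho t$ in the Lagrangian of [7], then the term of a tardy job $j$ has slope $-g_j$. We say that jobs $i$ and $j$ *conflict* if
$$w_i<w_j\quad\text{and}\quad 0<g_i<g_j. \tag{1.1}$$
Every instance without a conflict can be solved in $O(n^5T^2)$ arithmetic operations (Theorem 2.3). Since (1.1) implies $p_i<p_j$, agreeable instances have no conflicts. Proportional instances have none because every $g_j$ is zero. New cases include $w_j=\min(p_j,c)$, $w_j=p_j-c$ with $c\ge0$, and any agreeable instance to which jobs of maximum ratio have been added.

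The third result shows that the condition is exact when weight is determined by length. Suppose that $w_j=\varphi(p_j/N)$, where the function $\varphi$ is fixed and the unit $N$ is part of the input. If $\varphi$ is continuous, piecewise continuously differentiable and efficiently evaluable, then either our algorithm solves every instance, or the problem is NP-hard with polynomially bounded time data (Theorem 5.2). For example, weights $p_j^\alpha$ with rational $\alpha$ fall on the tractable side exactly when $\alpha\le0$ or $\alpha=1$. Weights $p_j^2$ are tractable if the longest job is at most twice the shortest, and hard if any larger ratio is allowed.

Section 2 derives a decomposition theorem and the algorithm. Section 3 proves the hardness of an auxiliary selection problem, and Section 4 reduces that problem to scheduling. Section 5 applies the reduction to two weights and to weights that are functions of length.

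## 2. Decomposition and sequencing

Throughout this section the instance has no conflict. For a set $U$ of jobs, $p(U)$, $w(U)$ and $g(U)$ denote sums over $U$. Index the jobs by nonincreasing $g_j$, breaking ties by nondecreasing $w_j$. The absence of conflicts gives
$$i<j,\ \ g_j>0\quad\Longrightarrow\quad g_i\ge g_j\ \text{ and }\ w_i\le w_j. \tag{2.1}$$

We need three ways of changing a sequence. Part (a) below, and part (c) when $p_j\le p_i$, are standard arguments from [6, 12, 15].

**Lemma 2.1.** *None of the following changes increases the cost of a sequence.*

(a) *A job $j$ is moved later, to a position where it is completed by time $d_j$.*

(b) *A job $j$ with $g_j=0$ is moved earlier, to a position where it is completed at or after time $d_j$.*

(c) *A job $i$ that starts at time $x$ is interchanged with a later job $j$, where $i<j$, $g_j>0$ and $d_j\le x+\max(p_i,p_j)$.*

**Proof.** In (a), job $j$ costs nothing and no other job is delayed.

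In (b), let $U$ be the set of jobs that $j$ passes. The cost of $j$ falls by $w_jp(U)=\rho p_jp(U)$. The cost of $U$ rises by at most $p_jw(U)\le\rho p_jp(U)$.

In (c), let $V$ be the total length of the jobs between $i$ and $j$. The cost of $i$ rises by at most $w_i(V+p_j)$. If $p_j\le p_i$, no other job is delayed. Since $d_j\le x+p_i$, the cost of $j$ falls by at least $w_j(V+p_j)$, which suffices by (2.1).

If $p_j>p_i$, then $d_j\le x+p_j$, so the cost of $j$ falls by exactly $w_j(V+p_i)$. The intermediate jobs have total weight at most $\rho V$ and are delayed by $p_j-p_i$. The net increase is at most
$$w_i(V+p_j)+\rho V(p_j-p_i)-w_j(V+p_i)=V(g_j-g_i)+(g_jp_i-g_ip_j).$$
Both terms on the right are nonpositive. ∎

For a job $i$ and a time $x$, partition the jobs $j>i$ into three sets:
$$\begin{aligned}
L_i(x)&=\{j>i: g_j>0,\ d_j\le x+\max(p_i,p_j)\}\cup\{j>i:g_j=0,\ d_j\le x+p_j\},\\
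M_i(x)&=\{j>i:g_j=0,\ x+p_j<d_j\le x+p_i\},\\
R_i(x)&=\{j>i:d_j>x+\max(p_i,p_j)\}.
\end{aligned}$$
As $x$ decreases, $L_i(x)$ can only shrink and $R_i(x)$ can only grow. The *subproblem* $(X,s)$ is to sequence the jobs of $X$ consecutively from time $s$. Its optimal value is denoted by $F(X,s)$.

**Theorem 2.2.** *Suppose that the instance has no conflict, and let $i$ be the smallest index in $X$. Then $(X,s)$ has an optimal sequence of the form*
$$X\cap L_i(x),\quad M',\quad i,\quad M'',\quad X\cap R_i(x),$$
*where $x$ is the start time of $i$ and $M',M''$ partition $X\cap M_i(x)$.*

**Proof.** Begin with an optimal sequence in which the start time $x$ of $i$ is as large as possible. Suppose that a job $j\in L_i(x)$ follows $i$. If $g_j=0$, move it directly before $i$ by Lemma 2.1(b). If $g_j>0$, interchange it with $i$ by Lemma 2.1(c). Either change gives an optimal sequence in which $i$ starts later. Hence no job of $L_i(x)$ follows $i$.

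As long as some job of $R_i(x)$ precedes $i$, move it directly after $i$ and update $x$. Lemma 2.1(a) applies to each move. Since $x$ decreases, the moved job remains in $R_i(x)$, and it remains true that no job of $L_i(x)$ follows $i$. When the process stops, all of $X\cap L_i(x)$ precedes $i$ and all of $X\cap R_i(x)$ follows $i$.

Now take the jobs of $X\cap M_i(x)$ one at a time. If such a job $j$ precedes $i$, move it directly before $i$. This is allowed by Lemma 2.1(a), since $x<d_j$. If it follows $i$, move it directly after $i$. This is allowed by Lemma 2.1(b), since $d_j\le x+p_i$. These moves leave $x$ unchanged and produce the required form. ∎

In Lawler's decomposition the pivot is a longest job and the other jobs are divided by due date. Here the pivot may have any length, and the set $M_i(x)$ must be divided by solving a knapsack problem.

The jobs of $M'$ are on time. The jobs of $M''$ are tardy and have weights $\rho p_j$. If $z=p(M'')$, their cost in any order is
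$$\rho\Big[z(x+p_i)+\tfrac12z^2+\sum_{j\in M''}p_j\big(\tfrac12p_j-d_j\big)\Big].$$
Accordingly, let $k(M,z)$ be the minimum of $\sum_{j\in M''}p_j(\frac12p_j-d_j)$ over all $M''\subseteq M$ with $p(M'')=z$, and let $k(M,z)=\infty$ if there is no such subset.

**Algorithm for $F(X,s)$**

*Step 1.* If $X=\emptyset$, return 0. If $F(X,s)$ has been stored, return it. Otherwise set $i=\min X$.

*Step 2.* For each integer $x$ with $s\le x\le s+p(X)-p_i$, let $L,M,R$ be the intersections of $X$ with $L_i(x),M_i(x),R_i(x)$, and let $z=s+p(L)+p(M)-x$. Call $x$ *admissible* if $k(M,z)<\infty$.

*Step 3.* Store and return the minimum, over admissible $x$, of
$$F(L,s)+w_i(x+p_i-d_i)^++\rho\big[z(x+p_i)+\tfrac12z^2+k(M,z)\big]+F(R,\,x+p_i+z). \tag{2.2}$$

**Theorem 2.3.** *An instance without a conflict can be solved with $O(n^5T^2)$ arithmetic operations and comparisons.*

**Proof.** Each value (2.2) is the cost of a sequence for $(X,s)$, and by Theorem 2.2 one of these values is optimal. An optimal sequence is recovered from the minimizing choices. It remains to count the subproblems reached from $(\{1,\dots,n\},0)$.

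We claim that each of them satisfies
$$X=R_{i'}(x')\cap L_{i''}(x''),\qquad x'+p_{i'}\le s,\qquad s+p(X)\le x'' \tag{2.3}$$
for some pairs $(i',x')$ and $(i'',x'')$. Either pair may be absent. Its set is then replaced by $\{1,\dots,n\}$ and its inequality is dropped. The claim holds initially, with both pairs absent.

Suppose that (2.3) holds, and consider the pivot $i$ with an admissible $x$. Then $i>i',i''$, and $x'+p_{i'}\le x$ and $x+p_i\le x''$. The definitions therefore give
$$R_i(x)\subseteq R_{i'}(x'),\qquad L_i(x)\subseteq L_{i''}(x'').$$
Thus $L=R_{i'}(x')\cap L_i(x)$ and $R=R_i(x)\cap L_{i''}(x'')$. The first subproblem is processed within $[s,x]$ and the second within $[x+p_i,s+p(X)]$. Both satisfy (2.3), and the claim follows.

For fixed $i$, the sets $L_i(x)$ are nested and take at most $n+1$ values. The same is true of $R_i(x)$. Hence there are $O(n^4)$ sets $X$ and $O(n^4T)$ subproblems. For fixed $X$, the set $M$ takes $O(n)$ values, and the usual knapsack recursion tabulates each $k(M,\cdot)$ in $O(nT)$ operations. The tables thus cost $O(n^6T)$ in all. The remaining work is $O(nT)$ per subproblem. Since $n\le T$, the bound follows. ∎

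With rational weights this is a pseudopolynomial algorithm in the usual sense.

As an illustration, take
$$p=(6,3,4,1,2),\qquad w=(2,2,3,1,2),\qquad d=(9,5,14,6,8).$$
These weights are neither agreeable nor proportional. We have $\rho=1$ and $g=(4,1,1,0,0)$, and there is no conflict. The admissible start times for job 1 are $3,4,6,10$, and the corresponding values of (2.2) are $18,16,12,14$. At $x=4$, for instance, $L=\{2\}$, $M'=\{4\}$, $M''=\{5\}$ and $R=\{3\}$. The optimum 12 is attained at $x=6$ by the sequence $2,4,5,1,3$.

## 3. An interval selection problem

In the schedules constructed in Section 4, the waiting periods of jobs of one kind will be nested or disjoint. Two kinds of jobs provide two such families. We first show that two families are enough to express a hard problem.

An instance of the *selection problem* has $m$ items. Item $i$ has a positive integer size $\delta_i$, a colour 1 or 2, a start $a_i$ and an end $b_i>a_i$. The starts and ends are the distinct numbers $1,\dots,2m$, which we call *events*. The intervals $[a_i,b_i]$ of any two items of the same colour are nested or disjoint. Item $i$ is *active* in period $k$ if $a_i\le k<b_i$. Put $\Delta=\sum_i\delta_i$, so that $m\le\Delta$.

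We are also given a set $K\subseteq\{1,\dots,2m\}$ of *tested* periods, with integer demands $0\le E_k\le\Delta$. The question is whether some $y\in\{0,1\}^m$ satisfies
$$s_k(y):=\sum_{i\text{ active in }k}\delta_iy_i=E_k\qquad\text{for all }k\in K. \tag{3.1}$$

The following proof lets wires of different values cross. This device is familiar from reductions to planar flow problems [9].

**Lemma 3.1.** *The selection problem is NP-hard even when the sizes are written in unary.*

**Proof.** Let positive integers with sum $rB$ be given in unary. It is NP-hard to decide whether they can be divided among $r$ bins so that each bin has sum $B$, since this problem includes 3-Partition [8].

Create a *wire* for each pair consisting of a given number and a bin. The value of the wire is that number. Let $\pi_0$ order the wires by value and then by bin. Let a second order sort them by bin and then by value, with remaining ties broken in the same way in both orders. Wires of equal value have the same relative position in the two orders. We can therefore pass from the first to the second through orders $\pi_0,\pi_1,\dots,\pi_q$, where each step transposes two adjacent wires of different values and $q$ is at most the square of the number of wires.

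For each wire and each *layer* $t=0,\dots,q$, create an item whose size is the value of the wire and whose colour is determined by the parity of $t$. The items of layer $t$ start in the order $\pi_t$ if $t$ is even, and in the reverse of $\pi_t$ if $t$ is odd. They end in the order opposite to that in which they start.

The events are arranged in consecutive segments $0,\dots,q+1$. Each segment is divided into consecutive groups, and for each group we prescribe the net change of $s_k(y)$ across it.

* Segment 0 contains the starts of layer 0, grouped by value. If the value $u$ occurs $c$ times among the given numbers, the prescribed change for its group is $cu$.
* For $1\le t\le q$, segment $t$ contains the ends of layer $t-1$ and the starts of layer $t$. These two lists have the same order of wires, except for one adjacent pair. That pair forms one group, consisting of two ends followed by two starts. Every other wire forms a group consisting of an end followed by a start. All prescribed changes are zero.
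* Segment $q+1$ contains the ends of layer $q$, grouped by bin. Each prescribed change is $-B$.

Period $k$ is tested if event $k$ is the last of a group. Its demand is the sum of the changes prescribed up to that point, and lies between 0 and $rB\le\Delta$. Intervals in one layer are nested, and intervals in different layers of equal parity are disjoint.

A group with one wire forces the two items of that wire to have the same value of $y$. A group with two wires imposes an equation $\delta\varepsilon+\delta'\varepsilon'=0$, where $\delta\ne\delta'$ are the two values and $\varepsilon,\varepsilon'\in\{-1,0,1\}$ are the changes in $y$ along the two wires. Hence $\varepsilon=\varepsilon'=0$.

A solution of (3.1) is therefore a selection of whole wires. It contains as many wires of each value as there are given numbers of that value, and the selected wires of each bin sum to $B$. Such a selection exists exactly when the required division exists. ∎

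## 4. Reduction to the scheduling problem

A *weight rule* is a positive function $\varphi$ on a nondegenerate interval $I\subseteq(0,\infty)$. An instance for $\varphi$ consists of a positive integer $N$, integer processing times with $p_j/N\in I$, and integer due dates. The weights are $\varphi(p_j/N)$.

The rule is *evaluable* if $\varphi(a/b)$ can be approximated within $1/c$ in time polynomial in the positive integers $a,b,c$. Rational powers are evaluable, as are piecewise rational functions with rational coefficients and breakpoints.

We call the rule *hard* if it is NP-hard to find a sequence whose cost is within a factor $1+1/n$ of the optimum, even when $N$, $T$ and the due dates are bounded by a polynomial in $n$.

From now on we divide all times by $N$. Lengths and due dates are then multiples of $1/N$, and $w_j=\varphi(p_j)$. This changes neither the optimal sequences nor the conflicts.

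**Theorem 4.1.** *Let $\varphi$ be an evaluable rule, let $\ell\in I$ be rational, and put $\rho=\varphi(\ell)/\ell$ and $g(p)=\rho p-\varphi(p)$. Let $I_1,I_2\subseteq I$ be compact intervals on which $\varphi$ is continuously differentiable and $g'\neq0$, and let $\kappa>0$.*

*Suppose that for each $m$ there are points $P_1\in I_1$ and $P_2\in I_2$, at distance at least $\kappa$ from the ends of these intervals, which can be located within $1/N$ in time polynomial in $m$ and $N$. Suppose also that the function*
$$e(\alpha,\beta)=\max\{\alpha\varphi(P_1)+\beta\varphi(P_2),\ -\alpha g(P_1)-\beta g(P_2)\}$$
*satisfies, for all integers with $|\alpha|,|\beta|\le 2m$,*
$$e(\alpha,\beta)\ge0, \tag{4.1}$$
$$e(\alpha,\beta)\ge\kappa/m\quad\text{if }(\alpha,\beta)\ne(0,0)\text{ and }\alpha^++\beta^+\le1. \tag{4.2}$$
*Then $\varphi$ is hard.*

The proof occupies the rest of this section. Each item will be represented by two jobs of nearly equal length. One of them is meant to wait while the item is active, and the choice between them records $y_i$. A long stream of *clock jobs* is tardy whenever the waiting jobs have too little total length. Conditions (4.1) and (4.2) will force the right number of jobs of each colour to wait.

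Viewing tardiness as the covering of a demand by waiting jobs follows Bansal and Pruhs [2]. Two nested families of jobs were used for a different problem by Elffers and de Weerdt [5].

Take an instance of the selection problem, and set $E_k=0$ for $k\notin K$. Constants in asymptotic notation depend only on $\varphi,\ell,I_1,I_2$ and $\kappa$. We may assume that $\Delta$ is sufficiently large, since the other instances can be solved by enumeration. Put
$$\Lambda=\Delta^5,\qquad N=\nu\Delta^{10},\qquad\mu=\Delta^{13},$$
where $\nu$ is the denominator of $\ell$.

**Item jobs.** Let $\gamma>0$ be the minimum of $|g'|$ on $I_1\cup I_2$. For $c=1,2$, let $\sigma_c\in\{-1,1\}$ be opposite to the sign of $g'$ on $I_c$, and let $\tilde P_c$ be a multiple of $1/N$ within $2/N$ of $P_c$. An item $i$ of colour $c$ has two jobs $i^0,i^1$ of that colour, with lengths
$$p(i^0)=\tilde P_c+\sigma_c\Lambda a_i/N,\qquad p(i^1)=p(i^0)+\delta_i/N .$$
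For a job $j$ we write $g(j)=\rho p(j)-w(j)$.

Both lengths lie in $I_c$. The values of $w$ and $g$ for these jobs are within $O(m\Lambda/N)=O(\Delta^{-4})$ of $\varphi(P_c)$ and $g(P_c)$, and they differ between the two jobs by $O(\delta_i/N)$. For items of the same colour,
$$a_i<a_{i'}\quad\Longrightarrow\quad g(i'^{\,0})\le g(i^0)-\gamma\Lambda/N. \tag{4.3}$$

Let $A_k$ be the set of all jobs of items with $a_i\le k$. Define
$$B_k(y)=\{i^{y_i}: i\text{ is active in period }k\},\qquad B_k=B_k(0),\qquad D_k=p(B_k)+E_k/N .$$

**Clock jobs.** There are $2m\mu$ clock jobs, each of length $\ell$ and weight $\rho\ell$. Clock job $t$ belongs to period $k$ if $(k-1)\mu<t\le k\mu$, and its due date is
$$t\ell+p(A_k)-D_k .$$
At each event, $p(A_k)-D_k$ changes by the length of one item job plus $O(\Delta/N)$. These due dates are therefore positive and increasing in $t$.

For $Y\subseteq A_k$ define the *cost rate*
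$$c_k(Y)=w(Y)+\rho\,(D_k-p(Y))^+=\max\{w(Y),\ \rho D_k-g(Y)\}.$$
Since $\rho D_k\ge w(B_k)+g(B_k)$, we have
$$c_k(Y)-w(B_k)\ge\max\{w(Y)-w(B_k),\ g(B_k)-g(Y)\}. \tag{4.4}$$

**Due dates of the item jobs.** Let $H_0=\sum_k w(B_k)$. Note that $D_k-p(B_k(y))=(E_k-s_k(y))/N$, which is nonpositive for $k\notin K$. Applying $z^+=(z+|z|)/2$ for $k\in K$ gives
$$\sum_k c_k(B_k(y))=H_0+\frac{\rho}{2N}\sum_{k\in K}E_k+\sum_i\lambda_iy_i+\frac{\rho}{2N}\sum_{k\in K}|E_k-s_k(y)|,$$
where
$$\lambda_i=(b_i-a_i)\big(w(i^1)-w(i^0)\big)-\frac{\rho\delta_i}{2N}\,\big|K\cap[a_i,b_i)\big|=O(m\delta_i/N).$$

We choose the due dates so as to cancel the terms $\lambda_iy_i$. The *favoured* job $f_i$ of item $i$ is $i^1$ if $\lambda_i\ge0$, and $i^0$ otherwise. Let $h_i$ be a nonnegative integer within 1 of $\mu|\lambda_i|/w(f_i)$, and let $h=\max_i h_i$. Then $h=O(\mu\Delta^2/N)$, and in particular $h<\mu$. A job $j$ of item $i$ has due date $\tau_j\ell$, where
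$$\tau_j=\begin{cases}(a_i-1)\mu+h_i&\text{if }j=f_i,\\ (a_i-1)\mu&\text{otherwise.}\end{cases}$$

Let $S(y)$ be the sum of $h_iw(f_i)$ over the items with $f_i=i^{y_i}$. Then
$$S(y)=\mu\sum_i\big(\lambda_iy_i+(-\lambda_i)^+\big)+O(m).$$
Consequently
$$\mu\sum_kc_k(B_k(y))-S(y)=\mu H+\frac{\mu\rho}{2N}\sum_{k\in K}|E_k-s_k(y)|+O(m), \tag{4.5}$$
where
$$H=H_0+\frac{\rho}{2N}\sum_{k\in K}E_k-\sum_i(-\lambda_i)^+=H_0+O(\Delta^2/N).$$

This completes the construction. All times are multiples of $1/N$ and are bounded by a polynomial in $\Delta$. The number of jobs is $n=2m(\mu+1)\ge\Delta$. To find the $h_i$ we need the weights only to inverse polynomial accuracy, so the construction takes polynomial time.

Call a sequence of sets $Z_k\subseteq A_k$, $k=1,\dots,2m$, *consistent* if $Z_k\cap A_{k'}\subseteq Z_{k'}$ whenever $k'<k$. This expresses the fact that a job cannot resume waiting once it has been processed. We put $Z_0=A_0=B_0=\emptyset$.

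**Lemma 4.2.** *For a consistent sequence, either there is a $y$ with $Z_k=B_k(y)$ for all $k$, or*
$$\sum_kc_k(Z_k)\ge H_0+\frac{\gamma\Lambda}{2N}. \tag{4.6}$$

**Proof.** Let $\alpha_k$ be the number of jobs of colour 1 in $Z_k$ minus the number in $B_k$. Define $\beta_k$ in the same way for colour 2. Both have absolute value at most $2m$. By (4.4),
$$c_k(Z_k)-w(B_k)\ge e(\alpha_k,\beta_k)-O(\Delta^{-3}).$$

Suppose first that some $(\alpha_k,\beta_k)$ is nonzero, and take the first such $k$. If event $k$ is a start, then $B_k$ gains one job, and $Z_k$ gains at most two jobs, both of the same colour as that job. If it is an end, then $B_k$ loses one job and $Z_k$ gains none. In either case $\alpha_k^++\beta_k^+\le1$. Apply (4.2) to this period and (4.1) to the others. We obtain
$$\sum_kc_k(Z_k)\ge H_0+\kappa/m-O(\Delta^{-2}).$$
This implies (4.6), since $m\le\Delta$ and $\Lambda/N=O(\Delta^{-5})$.

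Now suppose that all $\alpha_k$ and $\beta_k$ vanish. Fix a period $k$ and a colour. Let $i_1,\dots,i_q$ be the active items of that colour, in order of their starts. Because intervals of one colour are nested or disjoint, the items of this colour active in period $a_{i_s}-1$ are exactly $i_1,\dots,i_{s-1}$. The set $Z_{a_{i_s}-1}$ therefore has $s-1$ jobs of this colour. By consistency, $Z_k$ has at most $s-1$ jobs of this colour whose items start before $i_s$.

List the $q$ jobs of this colour in $Z_k$ in order of the starts of their items. By what we have just shown, the $s$th job belongs either to $i_s$ or to an item that starts later. Compare it with $i_s^0$ using (4.3), and sum over $s$ and over both colours. This gives
$$g(B_k)-g(Z_k)\ge-O(\Delta/N),$$
and the right side can be increased by $\gamma\Lambda/N$ if some job belongs to a later item.

If that happens in any period, then (4.4) gives
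$$\sum_kc_k(Z_k)\ge H_0+\gamma\Lambda/N-O(\Delta^2/N),$$
and (4.6) follows. Otherwise each $Z_k$ consists of exactly one job from each active item. By consistency, an item contributes the same job in all periods in which it is active. This defines the required $y$. ∎

**Proof of Theorem 4.1.** Suppose that $y$ solves (3.1). Process the clock jobs in order. For each item $i$, insert $i^{1-y_i}$ immediately before the clock jobs of period $a_i$, and insert $i^{y_i}$ immediately before those of period $b_i$.

Each clock job of period $k$ then has tardiness $(D_k-p(B_k(y)))^+$. An item job preceded by $t$ clock jobs is completed at time $t\ell+O(m)$. By (4.5), the cost of the sequence is
$$\ell\Big(\mu\sum_kc_k(B_k(y))-S(y)\Big)+O(m^2)=\ell\mu H+O(\Delta^2). \tag{4.7}$$

Next suppose that (3.1) has no solution, and consider an optimal sequence. The clock jobs have equal lengths, equal weights and increasing due dates, so we may assume that they occur in order. For $t$ in period $k$, let $Y_t$ be the set of jobs of $A_k$ that follow clock job $t$.

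The tardiness of clock job $t$ is at least $(D_k-p(Y_t))^+$. The tardiness of an item job $j$ is at least $\ell$ times the number of $t>\tau_j$ with $j\in Y_t$. Hence the cost is at least $\ell\sum_t\psi_t$, where
$$\psi_t=w(\{j\in Y_t:\tau_j<t\})+\rho\,(D_k-p(Y_t))^+ .$$

For the last $\mu-h$ values of $t$ in period $k$ we have $\psi_t=c_k(Y_t)$. Among the corresponding sets $Y_t$, let $Z_k$ be one that minimizes $c_k$. The sequence $(Z_k)$ is consistent.

For the first $h$ values of $t$ in the period we have $Y_t\supseteq Z_k$. The sum of these $\psi_t$ is thus at least $h\,w(Z_k)$, less $h_iw(f_i)$ if $k=a_i$ and $f_i\in Z_k$. Therefore
$$\sum_t\psi_t\ \ge\ \mu\sum_kc_k(Z_k)-h\rho\sum_k(D_k-p(Z_k))^+-\sum_{i:\,f_i\in Z_{a_i}}h_iw(f_i). \tag{4.8}$$

We now apply Lemma 4.2. Suppose that (4.6) holds. The last two terms of (4.8) are $O(hm^2)=O(\mu\Delta^4/N)$, so
$$\sum_t\psi_t\ge\mu H+\frac{\mu}{N}\Big(\tfrac12\gamma\Delta^5-O(\Delta^4)\Big).$$

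Suppose instead that $Z_k=B_k(y)$ for all $k$. Then $(D_k-p(Z_k))^+\le\Delta/N$, so the middle term of (4.8) is $O(\mu\Delta^4/N^2)=O(1)$. The last sum is $S(y)$. Since $y$ violates (3.1), equation (4.5) gives
$$\sum_t\psi_t\ge\mu H+\frac{\mu\rho}{2N}-O(m).$$

As $\mu/N=\Delta^3/\nu$, in both cases the optimal cost is at least
$$\ell\mu H+\Omega(\Delta^3). \tag{4.9}$$

Finally, $\mu H/n=O(m)$, so multiplying (4.7) by $1+1/n$ leaves it of the form $\ell\mu H+O(\Delta^2)$. Both $\ell\mu H$ and the cost of a given sequence can be computed within 1 in polynomial time. A sequence within a factor $1+1/n$ of the optimum therefore distinguishes (4.7) from (4.9). Lemma 3.1 completes the proof. ∎

## 5. Classification of weights

We first apply the reduction to a step function.

**Theorem 5.1.** *Let $w<v$ be fixed positive integers. The one-machine weighted tardiness problem with all weights in $\{w,v\}$ is strongly NP-hard, and it has no fully polynomial approximation scheme unless* P = NP.

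**Proof.** Let $\varphi(p)=w$ for $p<w+\frac12$, and $\varphi(p)=v$ otherwise. Take $\ell=w/2$, so that $\rho=2$. Let $I_1$ and $I_2$ be the intervals of radius $\frac14$ about $w$ and $v$. On these intervals $g'=2$.

Put $P_1=w$ and $P_2=v-1/(8m)$. For the integer $z=\alpha w+\beta v$ we have
$$e(\alpha,\beta)=\max\{z,\ -z+\beta/(4m)\}.$$
If $z\neq0$ and $|\beta|\le2m$, this is at least $\frac12$. If $z=0$, it is nonnegative. This proves (4.1).

For (4.2) only the case $z=0$ remains. One of $\alpha,\beta$ then equals 1 and the other is negative. Since $w<v$, we cannot have $\alpha=1$. Thus $\beta=1$ and $e(\alpha,\beta)=1/(4m)$.

Theorem 4.1 applies with $\kappa=\frac18$. After multiplying the times by $N$, all data are polynomially bounded integers, and both assertions follow. ∎

Together with [12, 13], this settles the question for every nonempty set of permitted positive integer weights. Unless P = NP, a pseudopolynomial algorithm or a fully polynomial approximation scheme exists exactly when the set has one element. The ratio of the two weights in Theorem 5.1 may be arbitrarily close to 1.

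We turn to continuous rules.

**Theorem 5.2.** *Let $\varphi$ be a continuous, evaluable weight rule on $I$ that is continuously differentiable except at finitely many points. Let $\rho^*=\sup_{p\in I}\varphi(p)/p$, which may be infinite. Consider the following conditions.*

(i) *For some $\theta\in[0,\infty]$, $\varphi(p)=\rho^*p$ for all $p\in I$ with $p<\theta$, and $\varphi$ is nonincreasing on the rest of $I$.*

(ii) *$\rho^*$ is finite and $\rho^*p-\varphi(p)$ is nonincreasing on $I$.*

*If* (i) *or* (ii) *holds, then no instance has a conflict, and Theorem 2.3 applies to every instance. Otherwise $\varphi$ is hard.*

**Proof.** Suppose that jobs $i,j$ satisfy (1.1). Then $p_i<p_j$ and $w_i<w_j$. The maximum ratio $\rho$ of the instance is at most $\rho^*$. Under (i) we must have $p_i<\theta$. Job $i$ then has ratio $\rho^*$, so $g_i=0$, a contradiction. Under (ii) we have $w_j-w_i\ge\rho^*(p_j-p_i)\ge\rho(p_j-p_i)$, so $g_j\le g_i$, again a contradiction.

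Now assume that both conditions fail. Call an interior point of $I$ *smooth* if it is not one of the finitely many exceptions. Put $r(p)=\varphi(p)/p$. At smooth points,
$$r'(p)=\big(\varphi'(p)-r(p)\big)/p .$$
We verify the hypotheses of Theorem 4.1 in two cases.

*Case 1: $0<\varphi'(P)<\rho^*$ at some smooth point $P$.* We may take $P$ rational. We have $r(P)<\rho^*$, for otherwise $P$ maximizes $r$, and $r'(P)=0$ gives $\varphi'(P)=\rho^*$. Choose a rational $\ell\in I$ such that $\rho=r(\ell)$ exceeds both $r(P)$ and $\varphi'(P)$. Let $I_1=I_2$ be a compact interval of smooth points, centred at $P$, on which $\varphi'$, $g$ and $g'$ are positive.

Put $P_1=P$ and $P_2=P+\varepsilon/m$. For a sufficiently small fixed rational $\varepsilon>0$, the point $P_2$ lies in the middle half of the interval, and
$$\Omega(1/m)\le\varphi(P_2)-\varphi(P)\le\frac{\varphi(P)}{4m},\qquad \Omega(1/m)\le g(P_2)-g(P)\le\frac{g(P)}{4m}.$$
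Write
$$\alpha\varphi(P_1)+\beta\varphi(P_2)=(\alpha+\beta)\varphi(P)+\beta\big(\varphi(P_2)-\varphi(P)\big),$$
and similarly for $g$. If $\alpha+\beta\ge1$, then $e(\alpha,\beta)\ge\varphi(P)/2$. If $\alpha+\beta\le-1$, then $e(\alpha,\beta)\ge g(P)/2$. If $\alpha+\beta=0$, the first term of $e$ is $\Omega(1/m)$ when $\beta>0$, and the second is $\Omega(1/m)$ when $\beta<0$. Thus (4.1) and (4.2) hold.

*Case 2: at every smooth point, $\varphi'\le0$ or $\varphi'\ge\rho^*$.* Since (ii) fails, some smooth point $x_1$ has $\varphi'(x_1)<\rho^*$. Hence $\varphi'(x_1)\le0$ and $r'(x_1)<0$.

There is also a smooth point $x_2$ with $r(x_2)<\rho^*\le\varphi'(x_2)$, so that $r'(x_2)>0$. Indeed, otherwise $\varphi'\le0$ and $r'<0$ at every smooth point where $r<\rho^*$. Once below $\rho^*$, the function $r$ would then stay below it, and (i) would hold with $\theta=\inf\{p:r(p)<\rho^*\}$.

Let $J$ be the closed interval between $x_1$ and $x_2$. Let $x_3$ minimize $r$ on $J$ if $x_1<x_2$, and maximize it otherwise. Then $x_3$ is interior to $J$, and $r(x_3)$ differs from both end values. Take $\eta$ strictly between $r(x_3)$ and the nearer of the two end values. In particular, $0<\eta<\rho^*$. Let $P_1$ and $P_2$ be the first and last points of $J$ at which $r=\eta$, so that $P_1<x_3<P_2$.

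As $\eta$ moves toward $r(x_3)$, the point $P_1$ strictly increases and $P_2$ strictly decreases. The bounded ratio $P_2/P_1$ is therefore an integer for only finitely many $\eta$. Fix a rational $\eta$ for which this ratio is not an integer and both points are smooth. Choose a rational $\ell\in I$ such that $\rho=r(\ell)$ lies in $(\eta,\rho^*)$.

At $P_1$ and $P_2$, the derivative $\varphi'$ equals neither $\rho$ nor $\eta$. Take for $I_1,I_2$ small compact intervals of smooth points, with rational ends, containing $P_1,P_2$ in their interiors, on which this remains true. Then $g'\ne0$ on these intervals. Moreover, $P_c$ is a zero of $\varphi(p)-\eta p$, whose derivative is bounded away from zero on $I_c$. It can thus be located within $1/N$ by evaluating $\varphi$ on a grid of $O(N)$ points.

With $z=\alpha P_1+\beta P_2$, we have
$$e(\alpha,\beta)=\max\{\eta z,\ -(\rho-\eta)z\}\ge0 .$$
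For the pairs in (4.2), either $z\le-P_1$, or $z=P_1-kP_2$, or $z=P_2-kP_1$, where $k\ge0$ is an integer. Since $P_2/P_1$ exceeds 1 and is not an integer, $|z|$ is bounded below by a positive constant. Thus (4.2) holds as well, and Theorem 4.1 applies. ∎

Table 1 lists some consequences. "Tractable" means that Theorem 2.3 applies to every instance.

**Table 1.** Examples of weight rules

| $\varphi(p)$ | $I$ | Status |
|---|---|---|
| nonincreasing | any | tractable; known from [12] |
| $p$ | any | tractable; known from [1] |
| $\min(p,1)$ | $(0,\infty)$ | tractable by (i) |
| $p-1$ | $(1,\infty)$ | tractable by (ii) |
| $p^2$ | $[1,R]$, $1<R\le2$ | tractable by (ii) |
| $p^2$ | $[1,R]$, $R>2$ | hard |
| $p+1$ | $(0,\infty)$ | hard |
| $p^\alpha$, rational $\alpha>0$, $\alpha\ne1$ | $(0,\infty)$ | hard |

We conclude with two limitations. Theorem 5.2 does not classify discontinuous rules, although Theorem 4.1 applies to some of them. Also, we have not tried to minimize the exponents in Theorem 2.3, and we have not tested the algorithm computationally.
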